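\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{The price of the Slater condition in the simple bilevel programming (SBP) problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple bilevel programming (SBP) problem can be approached by minimizing the upper level objective over smaller and smaller sublevel sets of the lower level objective. Dempe, Dutta, Pandit and Rao choose the levels so that each of these subproblems satisfies the Slater condition. We determine what this precaution costs. Suppose that the lower level objective has smoothness of order $q\ge1$ and that at most $m$ subproblems may violate the Slater condition. Then the best dimension-free lower level error after $N$ subproblems and evaluations has exact order $N^{-(m+3q/2-1)}$, for deterministic as well as randomized methods. For $m=0$ this order is attained, for all $q$ at once, by a midpoint iteration which uses no momentum, line search, higher derivatives or smoothness constants. On convex polynomials the same iteration converges linearly, with a factor depending only on the degree.
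\end{abstract}
\noindent\textbf{Keywords:} Slater condition, sublevel sets, oracle complexity.

\section{Introduction}
The object of this article is the simple bilevel programming problem
\begin{equation}\label{sbp}
\begin{cases}
\min f(x)\\
\mbox{subject to } x\in\argmin\{g(y):y\in C\}.
\end{cases}
\end{equation}
Our standing hypotheses are those of Dempe, Dutta, Pandit and Rao \cite{DDPR}.
\begin{itemize}
\item $C\subset\R^n$ is convex, compact and not empty.
\item Both $f$ and $g$ are finite convex functions on $\R^n$.
\item $g$ is of class $C^1$ near $C$.
\end{itemize}
We write $f^*$ for the optimal value of \eqref{sbp}, and we put
\[
\alpha=\min_C g,\qquad K(t)=\{x\in C:g(x)\le t\}.
\]

The scheme of \cite{DDPR} asks a convex solver to minimize $f$ over $K(t)$ for a sequence of levels $t$ tending to $\alpha$. The levels are kept above $\alpha$, because at $t=\alpha$ the Slater condition is lost and for $t<\alpha$ the subproblem is infeasible. Since $\alpha$ is unknown, producing such levels is the delicate point \cite[Remark 2.2]{DDPR}. The algorithm (SBP-LFS) of that paper obtains them from the Armijo projected gradient step studied by Iusem \cite{Iusem}. Its cluster points are shown to be solutions, but no rate is given. Bisection on $t$ would converge linearly, at the risk of an infeasible subproblem in every step. This suggests the following question. \emph{How fast can the levels be lowered if the Slater condition must never fail, and how much is gained if it may fail $m$ times?}

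Let us recall what is known. First order methods for \eqref{sbp} include those of Solodov \cite{Solodov} and of Beck and Sabach \cite{BS}; a recent account is given by Song, Shi and Jiang \cite{SSJ}. Wang, Shi and Jiang \cite{WSJ} and Zhang, Chen, Xu and Zhang \cite{ZCXZ} use bisection on a level to reach, up to logarithms, the optimal first order rate $N^{-2}$ for Lipschitz gradients. It is also noted in \cite{ZCXZ} that an oracle for sublevel sets permits minimization in logarithmically many calls. Levels are updated by root finding in Aravkin et al.\ \cite{ABDFR}, and in a way that preserves feasibility in Lin, Nadarajah and Soheili \cite{LNS}. None of these papers gives a lower bound for methods that can solve subproblems over sublevel sets.

For the lower level problem alone, the optimal rate with a Lipschitz $r$-th derivative and an oracle of order $r$ is $N^{-(3r+1)/2}$. The lower bound is due to Arjevani, Shamir and Shiff \cite{ASS}, and methods attaining it to Kovalev and Gasnikov \cite{KG} and Carmon et al.\ \cite{CHJJS}. With gradients only, $N^{-2}$ cannot be improved even for quadratics \cite{Nem}. These lower bounds, and those of \cite{NY,GN,GKNS,Log}, concern local oracles, and a solver for subproblems is not local. Finally, Mishkin, Bietti and Gower \cite{MBG} speed up gradient descent by maximizing $\|\nabla g\|$ over a sublevel set. That subproblem is nonconvex and its objective involves the unknown function, whereas the subproblems in our algorithm have explicit convex objectives.

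We answer the question for every order of smoothness $q\ge1$. Here $q=1$ covers all problems satisfying the standing hypotheses, and $q=2$ means a Lipschitz gradient. The optimal rate is $N^{-(m+3q/2-1)}$. Thus for $q\le2$ a solver that is called only under the Slater condition does not improve on the rates of optimal first order methods \cite{Nes}. For $q>2$ it does, and it is then worth exactly as much as the knowledge of all higher derivatives. Each permitted failure adds one to the exponent. The gain over (SBP-LFS) is visible already on the line.

\begin{Example}
Let $C=[-1,1]$, $f(x)=(x-1)^2$ and $g(x)=x^4/8$, so that the solution is $0$. Run (SBP-LFS) from $x_0=1$ with $\beta_k=1$ and exact subproblems. Its Armijo point lies between $x_k-x_k^3/2$ and $x_k$, and $x_{k+1}$ is the largest point of a sublevel set containing the Armijo point. Hence $x_{k+1}\ge x_k-x_k^3/2$. This gives $x_{k+1}^{-2}\le x_k^{-2}+3$, and so $x_k\ge(3k+1)^{-1/2}$. The levels produced by the algorithm of section 4 converge linearly on this problem.
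\end{Example}

Section 2 describes the class of methods and states the main theorem. Section 3 collects three lemmas. Section 4 contains the algorithm and its convergence analysis. Section 5 constructs problems on which no method does better.

\section{General scheme with a budget of failures}
Let $q\ge1$ and write $q=r+\nu$ with an integer $r\ge0$ and $\nu\in(0,1]$. We call $g$ \emph{$(q,L)$-smooth} if it is of class $C^r$ near $C$ and
\[
\|\nabla^rg(x)-\nabla^rg(y)\|\le L\|x-y\|^\nu\qquad\forall\,x,y\in C.
\]
Norms are Euclidean or induced by the Euclidean norm. For $q=1$ the condition says that $g$ is $L$-Lipschitz on $C$, which always holds for some $L$. Throughout,
\[
\kappa=\frac{3q}{2}-1 .
\]
Let $\mathcal P(q,L,D)$ be the class of problems \eqref{sbp}, in all dimensions, for which $\diam C\le D$, the function $g$ is $(q,L)$-smooth, and $\max_Cg-\alpha\le LD^q$. The last condition normalizes the initial error. It is not needed in Theorem \ref{rate}.

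A \emph{method} knows $C,f,q,L,D$. It learns about $g$ through calls of two kinds, each chosen in the light of the earlier answers.
\begin{itemize}
\item An \emph{evaluation} at $x\in C$ returns the germ of $g$ at $x$, and hence all derivatives that exist there.
\item A \emph{solver call} consists of a level $t$ and a lower semicontinuous function $F:\R^n\to\R\cup\{+\infty\}$ specified by the method. If $t>\alpha$, it returns the lexicographically first minimizer of $F$ over $K(t)$. If $t\le\alpha$, it returns only the word \emph{failure}.
\end{itemize}
These rules are generous in order to make the lower bounds strong. Our algorithms use only $g$, $\nabla g$ and convex objectives $F$, and they do not depend on how ties are broken.

An \emph{$\varepsilon$-solution} is a point $x\in C$ with
\begin{equation}\label{sol}
f(x)\le f^*\qquad\mbox{and}\qquad g(x)\le\alpha+\varepsilon .
\end{equation}
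Let $N_m$ be the least $N$ such that some deterministic method finds an $\varepsilon$-solution of every problem in $\mathcal P(q,L,D)$ with at most $N$ calls, of which at most $m$ are failures. Define $N_m^{\rm ran}$ in the same way for measurable randomized methods. These must make at most $N$ calls, and on each problem they must meet the other two requirements with probability at least $1/2$. By rescaling $x$ and $g$, both numbers depend on $L,D,\varepsilon$ only through
\[
Q=LD^q/\varepsilon .
\]

\begin{Theorem}\label{main}
For each $q\ge1$ there are constants $c_q,c_q'>0$ with the following property. Let $Q\ge3$, let $m\ge0$ be an integer, and put $\bar m=\min\{m,\lfloor\log Q\rfloor\}$. Then
\begin{equation}\label{det}
c_q(\bar m+1)\,Q^{1/(\bar m+\kappa)}-1\ \le\ N_m\ \le\ c_q'(\bar m+1)\,Q^{1/(\bar m+\kappa)}
\end{equation}
and
\begin{equation}\label{ran}
\frac{c_q}{m+1}\,Q^{1/(m+\kappa)}-1\ \le\ N^{\rm ran}_m\ \le\ N_m .
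\end{equation}
\end{Theorem}
The upper bound is proved in section 4 and the lower bounds in section 5.

\begin{Remark}
With a Lipschitz gradient, the number of calls has order $\varepsilon^{-1/2}$ if no failure is allowed, $\varepsilon^{-1/3}$ with one failure, and $\varepsilon^{-1/4}$ with two. Under the standing hypotheses alone the orders are $\varepsilon^{-2}$, $\varepsilon^{-2/3}$ and $\varepsilon^{-2/5}$. The constants in \eqref{det} do not depend on $m$. Therefore a deterministic method that matches the $O(\log Q)$ calls of bisection must, in the worst case, fail in a fixed proportion of them.
\end{Remark}

\begin{Remark}
The lower bounds use only the second inequality in \eqref{sol}, so they hold whatever $f$ is. A bound on $f^*-f(x)$ does not follow from \eqref{sol} without further information such as an error bound for $g$; see \cite[Example 2.1]{DDPR} and \cite{ZCXZ}.
\end{Remark}

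\section{Preliminary Results}
We begin with A.~A.~Markov's inequality; see \cite[Section 5.1]{BE}.

\begin{Lemma}\label{markov}
If a real polynomial $\pi$ of degree at most $r$ satisfies $|\pi|\le M$ on $[0,\theta]$, then $|\pi'(0)|\le2r^2M/\theta$.
\end{Lemma}

The next lemma is an inequality of Landau--Kolmogorov type. It says that if $g$ descends steeply along a segment contained in a sublevel set, then $g$ is much smaller at the midpoint. This is how higher smoothness helps a method that computes no higher derivatives.

\begin{Lemma}\label{chord}
Let $g$ be $(q,L)$-smooth with $q>1$, and let $y,z\in C$ satisfy $g(z)\le g(y)$. Then for every $\theta\in(0,1]$,
\[
g(y)-g\Big(\frac{y+z}2\Big)\ \ge\ \frac{\theta}{2r^2}\langle\nabla g(y),y-z\rangle-L\theta^q\|z-y\|^q .
\]
\end{Lemma}
\begin{proof}
The function $\phi(t)=g(y)-g(y+t(z-y))$ is concave and nonnegative on $[0,1]$. Put $d=\phi(1/2)$. For each $t\in[0,1]$, the point $1/2$ is a convex combination of $t$ and an endpoint in which $t$ has weight at least $1/2$. Hence $0\le\phi\le2d$. Let $\pi$ be the Taylor polynomial of $\phi$ of degree $r$ at $0$. On $[0,\theta]$ we have $|\phi-\pi|\le E:=L\theta^q\|z-y\|^q$, and so $|\pi-d|\le d+E$. Lemma \ref{markov} gives
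\[
\langle\nabla g(y),y-z\rangle=\pi'(0)\le2r^2(d+E)/\theta .\qedhere
\]
\end{proof}

For the lower bounds we need to smooth a maximum with constants that do not depend on the number of terms. Loginov et al.\ \cite[Lemma D.3]{Log} showed that a compactly supported product kernel does this. We include a proof of the version that we use. Fix a real function $\omega\in C_c^\infty(-1/4,1/4)$ with $\int\omega^2=1$, and let $\zeta_1,\zeta_2,\dots$ be independent random variables with density $\omega^2$.

\begin{Lemma}\label{smooth}
The function $H(v)=\E\max_{1\le i\le T}(v_i+\zeta_i)$ on $\R^T$ is convex, $1$-Lipschitz and $C^\infty$. For each $a\ge1$, the norm $\|\nabla^aH\|$ is bounded by a constant depending only on $a$.
\end{Lemma}
\begin{proof}
Only the last assertion needs an argument. Put $\Omega(v)=\prod_i\omega(v_i)$ and let $\|\xi\|=1$. We place one derivative on the maximum, which is $1$-Lipschitz, and the others on the density $\Omega^2$. By the Leibniz rule and the Cauchy--Schwarz inequality, for $a\ge0$,
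\[
|\partial_\xi^{a+1}H|\le\|\partial_\xi^a(\Omega^2)\|_{L^1}\le\sum_{b=0}^a\binom ab\|\partial_\xi^b\Omega\|_{L^2}\|\partial_\xi^{a-b}\Omega\|_{L^2}.
\]
Let $W_1,\dots,W_T$ be independent with density $|\hat\omega|^2$, where the Fourier transform is unitary. These variables are symmetric and have moments of all orders. Plancherel's theorem, Khintchine's inequality and Jensen's inequality give in turn
\[
\|\partial_\xi^b\Omega\|_{L^2}^2=\E\Big(\sum_i\xi_iW_i\Big)^{2b}\le(2b-1)!!\;\E\Big(\sum_i\xi_i^2W_i^2\Big)^b\le(2b-1)!!\;\E W_1^{2b}.
\]
Mixed derivatives are bounded by polarization.
\end{proof}

\section{Algorithm for (SBP) with strictly feasible subproblems}
In (SBP-LFS) the solver serves the upper level only. We let it also choose the segment along which the next level is found. The letters LSM below stand for level set midpoint.

\medskip
\noindent\textbf{Algorithm for (SBP): (SBP-LSM)}
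\begin{enumerate}
\item Choose $y_1\in C$, a positive number $D\ge\diam C$, and numbers $\eta_k>0$ with $\eta_k\to0$. Set $k=1$.
\item Put $\alpha_k=g(y_k)$.
\begin{enumerate}
\item If $P_C(y_k-\nabla g(y_k))=y_k$, put $y_{k+1}=y_k$.
\item Otherwise find $z_k\in K(\alpha_k)$ which minimizes
\[
\Phi_k(z)=\frac12\|z-y_k\|^2-\frac{D^2}{k}\log\langle\nabla g(y_k),y_k-z\rangle
\]
over $K(\alpha_k)$ to within $D^2/(8k^2)$. Here $\Phi_k=+\infty$ where the inner product is not positive. Put
\[
y_{k+1}=\frac{y_k+z_k}{2}.
\]
\end{enumerate}
\item Let $x_k$ minimize $f$ over $K(\alpha_k+\eta_k)$.
\item Increase $k$ by one and return to Step 2.
\end{enumerate}

\begin{Remark}
The test in Step 2(a), in which $P_C$ is the projection onto $C$, holds exactly when $\alpha_k=\alpha$. Hence every subproblem has a level above $\alpha$. Step 3 does not influence Step 2, so it may be postponed to the last iteration. By \eqref{vi} below, the exact minimizer of $\Phi_k$ has the form $P_{K(\alpha_k)}(y_k-\beta_k\nabla g(y_k))$ with $\beta_k>0$. Step 2 is therefore the step of \cite{Iusem,DDPR} with three changes: $C$ is replaced by the current sublevel set, the logarithm selects $\beta_k$, and the Armijo factor is frozen at $1/2$.
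\end{Remark}

Write $\delta_k=\alpha_k-\alpha$ and $s_k=\langle\nabla g(y_k),y_k-z_k\rangle$. By convexity the sequence $\{\delta_k\}$ is nonincreasing. If $s_k$ is large, Lemma \ref{chord} lowers the level. If $s_k$ is small, the next lemma brings $y_k$ closer to the lower level solutions. This dichotomy is in the spirit of the linear coupling of Allen-Zhu and Orecchia \cite{AO}, although here a single sequence plays both roles.

\begin{Lemma}\label{dist}
Let $\delta_k>0$ and $y^*\in\argmin_Cg$. Then $s_k>0$, $\|z_k-y_k\|\le2D/\sqrt k$, and
\begin{equation}\label{fejer}
\|y_{k+1}-y^*\|^2\le\|y_k-y^*\|^2-\frac{D^2}{2k}\Big(\frac{\delta_k}{s_k}-3\Big).
\end{equation}
\end{Lemma}
\begin{proof}
We drop the index $k$ and put $\rho=D/\sqrt k$. Since $\langle\nabla g(y),y-y^*\rangle\ge\delta>0$, the function $\Phi$ is finite at $y^*\in K(\alpha_k)$. It therefore has a minimizer $\hat z$ over $K(\alpha_k)$, and both $s$ and $\hat s=\langle\nabla g(y),y-\hat z\rangle$ are positive. The optimality condition is
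\begin{equation}\label{vi}
\Big\langle\hat z-y+\frac{\rho^2}{\hat s}\nabla g(y),\,x-\hat z\Big\rangle\ge0\qquad\forall\,x\in K(\alpha_k).
\end{equation}
For $x=y$ it gives $\|\hat z-y\|\le\rho$. For $x=y^*$ it gives $\langle\hat z-y,y^*-\hat z\rangle\ge\rho^2(\delta/\hat s-1)$, and hence
\begin{equation}\label{exact}
\|\hat z-y^*\|^2\le\|y-y^*\|^2-2\rho^2(\delta/\hat s-1).
\end{equation}

Now let $\lambda=s/\hat s$. Expanding $\Phi$ about $\hat z$ and using \eqref{vi} with $x=z$, we get
\[
\frac12\|z-\hat z\|^2+\rho^2(\lambda-1-\log\lambda)\le\Phi(z)-\Phi(\hat z)\le\frac{D^2}{8k^2}.
\]
Both terms on the left are nonnegative. The first gives $\|z-\hat z\|\le D/(2k)$, so that $\|z-y\|\le2\rho$. The second gives $\lambda-1-\log\lambda\le1/8<\log2-1/2$, so that $\lambda>1/2$. Together with \eqref{exact} these facts yield
\[
\|z-y^*\|^2\le\|\hat z-y^*\|^2+2D\|z-\hat z\|\le\|y-y^*\|^2-\rho^2(\delta/s-3).
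\]
Inequality \eqref{fejer} follows from the convexity of the squared norm.
\end{proof}

\begin{Theorem}\label{rate}
The iterates of (SBP-LSM) satisfy $f(x_k)\le f^*$ and $g(x_k)\le\alpha+\delta_k+\eta_k$, and every cluster point of $\{x_k\}$ solves \eqref{sbp}. Moreover, the following bounds hold for all $k\ge1$.
\begin{enumerate}[(i)]
\item If $g$ is $L$-Lipschitz on $C$, then $\delta_{2k}\le40LD/\sqrt k$.
\item If $g$ is $(q,L)$-smooth with $q>1$, then
\[
\delta_{2k}\le\max\Big\{\delta_1e^{-k/(320r^2)},\ (640r^3)^q\,\frac{LD^q}{k^{\kappa}}\Big\}.
\]
\item If $g$ is a polynomial of degree at most $r$, where $r\ge1$, then $\delta_{2k}\le\delta_1e^{-k/(320r^2)}$.
\end{enumerate}
\end{Theorem}
\begin{proof}
We prove the three bounds first, and we may assume that $\delta_{2k}>0$. Sum \eqref{fejer} over the indices $j=k,\dots,2k-1$. As $\sum_j1/j\le1$, we obtain $\sum_j\delta_j/(js_j)\le5$, and hence $\sum_j\delta_j/s_j\le10k$. Consequently at least $k/2$ of these indices satisfy
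\[
s_j\ge\delta_j/20 .
\]
Call them good. Every index in the range also satisfies $\|z_j-y_j\|\le\ell:=2D/\sqrt k$.

In case (i) we have $s_j\le L\ell$. Any good index then gives $\delta_{2k}\le\delta_j\le20L\ell$.

In case (ii) put $b=1/(80r^2)$ and $\Lambda=L\ell^q/b$. For a good index $j$, Lemma \ref{chord} gives
\[
\delta_j-\delta_{j+1}\ge2b\theta\delta_j-b\Lambda\theta^q\qquad\forall\,\theta\in(0,1].
\]
Take $\theta_j=1$ if $\delta_j\ge\Lambda$, and $\theta_j=(\delta_j/\Lambda)^{1/(q-1)}$ otherwise. In both cases $\Lambda\theta_j^{q-1}\le\delta_j$, so
\begin{equation}\label{contract}
\delta_{j+1}\le(1-b\theta_j)\delta_j .
\end{equation}
If at least $k/4$ good indices have $\delta_j\ge\Lambda$, then $\delta_{2k}\le\delta_1e^{-bk/4}$, which is the first term of the maximum.

Otherwise at least $k/4$ good indices have $\delta_j<\Lambda$. Consider the nondecreasing sequence $w_j=(\Lambda/\delta_j)^{1/(q-1)}$. At each such index $\theta_j=1/w_j$, and \eqref{contract} together with Bernoulli's inequality gives
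\[
w_{j+1}\ge w_j(1-b/w_j)^{-1/(q-1)}\ge w_j+\frac b{q-1}\ge w_j+\frac br .
\]
Thus $w_{2k}\ge k/(320r^3)$, and
\[
\delta_{2k}=\Lambda w_{2k}^{1-q}\le80r^2L\Big(\frac{2D}{\sqrt k}\Big)^q\Big(\frac{320r^3}{k}\Big)^{q-1}\le(640r^3)^q\,\frac{LD^q}{k^\kappa}.
\]
This proves (ii). Statement (iii) is the case $q=r+1$, $L=0$.

The two inequalities for $x_k$ hold because $K(\alpha_k+\eta_k)$ contains $\argmin_Cg$. Part (i) always applies, so $\delta_k\to0$. By continuity, a cluster point $\bar x$ satisfies $g(\bar x)=\alpha$ and $f(\bar x)\le f^*$.
\end{proof}

Part (iii) applies to least squares problems over any compact convex set and to the Markowitz problem considered in \cite{BS,DDPR}. Its factor does not depend on the dimension, on $C$, or on the conditioning of $g$.

We now spend the $m$ failures. The search used for this is the familiar one from the egg dropping puzzle \cite{Board}.

\begin{Theorem}
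The upper bound in \eqref{det} holds.
\end{Theorem}
\begin{proof}
On $\mathcal P(q,L,D)$ we have $\delta_1\le LD^q$. By Theorem \ref{rate} there is a constant $a_q\ge1$ such that $\delta_{2k}\le a_qLD^qk^{-\kappa}$ for all $k$. Take $k=\lceil(a_qQ)^{1/(\bar m+\kappa)}\rceil$ and compute $y_{2k}$, omitting Step 3. If $y_{2k}$ passes the test in Step 2(a), put $t=\alpha_{2k}+\varepsilon$.

Otherwise put $t=\alpha_{2k}$ and $w=a_qLD^qk^{-\kappa}$, so that
\begin{equation}\label{inv}
t-w\le\alpha<t .
\end{equation}
Perform $\bar m$ rounds of the following kind. Call the solver at the levels $t-iw/k$ for $i=1,\dots,k-1$, stopping at the first failure. Then replace $t$ by the lowest level known to exceed $\alpha$, and replace $w$ by $w/k$. A round preserves \eqref{inv} and causes at most one failure. After the last round $w\le\varepsilon$.

In both cases $\alpha<t\le\alpha+\varepsilon$, so a minimizer of $f$ over $K(t)$ is an $\varepsilon$-solution. At most $(\bar m+4)k$ calls were made. Since $\kappa\ge1/2$, we have $k\le2a_q^2Q^{1/(\bar m+\kappa)}$.
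\end{proof}

\section{Hard Instances}
We start from the smoothed maximum of shifted linear forms which is used against local oracles in \cite{GN,GKNS,Log}, following \cite{NY}. Two further ingredients are needed. We show that a global minimization over a sublevel set does not expose the forms that matter only below that level. We also compose the maximum with a convex function of one variable, whose slope drops whenever the method spends a failure.

\subsection{A family of lower level objectives}
Let $C$ be the unit ball of $\R^n$, so that $D=2$. Given orthonormal vectors $u_1,\dots,u_T$, put
\begin{equation}\label{h}
h_j(x)=\E\max_{1\le i\le j}\big(T^{3/2}\langle u_i,x\rangle-i+\zeta_i\big),\qquad h=h_T,
\end{equation}
where the expectation is over the variables $\zeta_i$ of section 3. Clearly $h_j\le h$. We call $x$ \emph{$j$-blind} if $T^{3/2}|\langle u_i,x\rangle|<1/4$ for all $i>j$.

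Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The \emph{profile} of a sequence of slopes $1=\gamma_0\ge\gamma_1\ge\dots\ge0$ is the function $\psi$ defined by
\[
\psi(0)=0,\qquad\psi'(\sigma)=1-\sum_{l\ge0}(\gamma_l-\gamma_{l+1})\,\chi(-\sigma-l).
\]
It is convex and nondecreasing, and $\psi'(-l)=\gamma_l$. Its restriction to $[-j,\infty)$ depends only on $\gamma_0,\dots,\gamma_j$. Each of its derivatives of positive order is bounded independently of the slopes.

\begin{Lemma}\label{family}
Let $\gamma_T=0$ and $g=\psi\circ h$.
\begin{enumerate}[(i)]
\item For every $f$ the problem belongs to $\mathcal P(q,A_qT^{3q/2},2)$, where $A_q$ depends only on $q$. For $0\le j\le T$,
\begin{equation}\label{gap}
\sum_{l>j}\gamma_l\le\psi(-j)-\alpha\le\sum_{l\ge j}\gamma_l .
\end{equation}
\item If $j<T$ and $x$ is $j$-blind, then $h=h_{j+1}>-j-2$ in a neighbourhood of $x$.
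\item Let $j\ge1$, $\gamma_j>0$ and $\sigma\ge-j$. Let $x$ be the lexicographically first minimizer of $F$ over the nonempty set $\{y\in C:h_j(y)\le\sigma\}$. If $x$ is $j$-blind, then $x$ is the answer to the solver call with objective $F$ and level $\psi(\sigma)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) The function $\psi\circ H$ is convex and $1$-Lipschitz. By Lemma \ref{smooth} and the chain rule, its derivatives of each positive order are bounded by constants depending only on the order. Hence it is $(q,A_q)$-smooth for some $A_q\ge1$. The function $g$ is obtained from it by an affine substitution whose linear part has norm $T^{3/2}$. This gives the smoothness constant and the bound $\max_Cg-\alpha\le2T^{3/2}$.

The point $x^\circ=-T^{-1/2}\sum_iu_i$ lies in $C$ and satisfies $h(x^\circ)<-T$. Since $\psi$ is constant on $(-\infty,-T]$, we get $\alpha=\psi(-T)$. Now \eqref{gap} follows from $\gamma_{l+1}\le\psi'\le\gamma_l$ on $[-l-1,-l]$.

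(ii) The $j$-blind points form an open set. On this set, the term with index $i>j$ in \eqref{h} always lies in $(-i-\frac12,-i+\frac12)$. So the term with index $j+1$ exceeds $-j-2$ and all later terms.

(iii) The set in question contains $x^\circ$. As $\psi'(\sigma)\ge\gamma_j>0$, we have $\psi(\sigma)>\alpha$ and
\[
K(\psi(\sigma))=\{y\in C:h(y)\le\sigma\}\subset\{y\in C:h_j(y)\le\sigma\}.
\]
It is therefore enough to show that $h(x)\le\sigma$. The terms with $i>j$ are less than $-j-\frac12$ at $x$. If $T^{3/2}\langle u_i,x\rangle-i\ge-j-\frac14$ for some $i\le j$, then these terms never attain the maximum, and $h(x)=h_j(x)\le\sigma$. If there is no such $i$, then all the terms are less than $-j$, and $h(x)\le-j\le\sigma$.
\end{proof}

In the two proofs below we are given a method that makes at most $N$ calls for the ratio $Q$. We choose $T$ and rescale the method so that
\begin{equation}\label{scale}
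D=2,\qquad L=A_qT^{3q/2},\qquad\varepsilon=2^qA_qT^{3q/2}/Q .
\end{equation}
We treat the output as one more evaluation, so there are at most $N+1$ calls. The letter $c$ denotes positive constants depending only on $q$.

\subsection{Deterministic methods}
\begin{Theorem}
The lower bound in \eqref{det} holds.
\end{Theorem}
\begin{proof}
The method has at most $\mu=\min\{m,N\}$ failures. Put
\[
p=\frac{\mu+1}{4(N+1)}\le\frac14,\qquad T=6N+7,\qquad n=T+N+1 .
\]
We build the problem while the method runs. Before each call, the vectors $u_1,\dots,u_j$ and the positive slopes $\gamma_0,\dots,\gamma_j$ have been fixed; initially $j=0$. Each new vector is chosen orthogonal to the earlier vectors and to all points so far submitted for evaluation or returned by the solver. The value of $n$ makes this possible. All slopes will satisfy $\gamma_{l+1}\le(1-p)\gamma_l$.

When a call arrives, put tentatively $\gamma_{j+1}=(1-p)\gamma_j$ and $\gamma_{j+2}=(1-p)^2\gamma_j$. These slopes determine $\psi$ on $[-j-2,\infty)$. The number $\tau=\psi(-j-2)$ satisfies
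\[
\tau\le\psi(-j)-(1-p)\gamma_j-(1-p)^2\gamma_j\le\psi(-j)-\tfrac54\gamma_j .
\]
There are three cases.
\begin{enumerate}[(a)]
\item The call is an evaluation at $x$. Keep the two slopes, choose $u_{j+1}$ and $u_{j+2}$, return the germ of $\psi\circ h_{j+1}$ at $x$, and increase $j$ by two.
\item The call is a solver call with $t\ge\tau$. Keep the two slopes and choose $u_{j+1}$ and $u_{j+2}$. Write $t=\psi(\sigma)$ with $\sigma\ge-j-2$, return the first minimizer of $F$ over $\{y\in C:h_{j+2}(y)\le\sigma\}$, and increase $j$ by two.
\item The call is a solver call with $t<\tau$. Discard the two slopes and put $\gamma_{j+1}=p\gamma_j/4$ instead. Choose $u_{j+1}$, return failure, and increase $j$ by one.
\end{enumerate}
After the last call we have $j\le2(N+1)$. Choose the remaining vectors, put $\gamma_l=(1-p)\gamma_{l-1}$ for $j<l<T$, and put $\gamma_l=0$ for $l\ge T$.

All answers are correct for the resulting function $g$. In cases (a) and (b) this follows from parts (ii) and (iii) of Lemma \ref{family}, since orthogonality supplies the required blindness. In case (c), with $j$ denoting the index before that call, \eqref{gap} gives
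\[
\psi(-j)-\alpha\le\gamma_j+\gamma_{j+1}/p=\tfrac54\gamma_j ,
\]
and so $t<\tau\le\alpha$.

It follows that case (c) occurred at most $\mu$ times. Since $1-p\ge e^{-2p}$, the final index $j$ satisfies
\[
\gamma_j\ge(1-p)^{2(N+1)}(p/4)^\mu\ge e^{-\mu-1}(p/4)^\mu .
\]
The output $x$ has $h(x)>-j$ by Lemma \ref{family}(ii). Also $T-1-j\ge4(N+1)\ge1/p$. Hence \eqref{gap} yields
\[
\varepsilon\ge g(x)-\alpha\ge\sum_{l>j}\gamma_l\ge\gamma_j\,\frac{1-p}{p}\,(1-e^{-1})\ge\frac{e^{-\mu-1}}{4p}\Big(\frac p4\Big)^\mu .
\]
Using \eqref{scale} and $T\le2(\mu+1)/p$, we obtain
\[
cQ\le(\mu+1)^{3q/2}(4e)^\mu\,p^{-(\mu+\kappa)} .
\]
The $(\mu+\kappa)$-th root of $c^{-1}(\mu+1)^{3q/2}(4e)^\mu$ is bounded uniformly in $\mu$. Therefore
\begin{equation}\label{mu}
N+1\ge c(\mu+1)\,Q^{1/(\mu+\kappa)} .
\end{equation}

It remains to replace $\mu$ by $\bar m$. Since $Q^{1/(\mu+\kappa)}\ge(\log Q)/(\mu+\kappa)$, inequality \eqref{mu} implies $N+1\ge c\log Q$. This settles the case $m>\log Q$, in which $Q^{1/(\bar m+\kappa)}\le e^2$. If $m\le\log Q$, it shows that $\mu+1\ge c(m+1)$. The assertion then follows from \eqref{mu} and $\mu\le m=\bar m$.
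\end{proof}

\subsection{Randomized methods}
Against a randomized method the problem must be fixed in advance. We hide the vectors by a random rotation, as in \cite{GKNS}, and we place the changes of slope at random depths.

\begin{Theorem}
The lower bound in \eqref{ran} holds.
\end{Theorem}
\begin{proof}
Put
\[
B=48(m+1)(N+1),\qquad T=2(m+1)B,\qquad n=T+128(N+1)T^4 .
\]
Let $u_1,\dots,u_T$ be a uniformly distributed orthonormal system. Independently of it, let $J_1,\dots,J_{m+1}$ be independent and uniform on $\{B+1,\dots,2B\}$. Put $R_0=0$ and $R_i=J_1+\dots+J_i$, and define
\[
\gamma_l=B^{1-i}\ \mbox{ for }R_{i-1}\le l<R_i,\qquad\gamma_l=0\ \mbox{ for }l\ge R_{m+1}.
\]
By averaging, we can fix the random bits of the method so that it succeeds on this random problem with probability at least $1/2$.

Let $\psi_i$ be the profile obtained by keeping the slope $B^{1-i}$ for all $l\ge R_{i-1}$. It is an increasing bijection of $\R$ which depends only on $J_1,\dots,J_{i-1}$, and it agrees with $\psi$ on $[1-R_i,\infty)$. By \eqref{gap},
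\[
\psi(1-R_i)-\alpha\le B^{1-i}+2B(B^{-i}+B^{-i-1}+\cdots)\le5B^{1-i}.
\]
Consequently
\begin{equation}\label{deep}
\psi_i(-R_i-4)\le\alpha .
\end{equation}

\emph{A simulated run.} The simulation has a stage $i$ and a depth $j$, initially $i=1$ and $j=0$. To an evaluation we assign the depth $j'=j+1$. To a solver call we assign $\sigma=\psi_i^{-1}(t)$ and the depth $j'=\max\{j+1,\lceil-\sigma\rceil\}$.
\begin{enumerate}[(a)]
\item If $j'\le R_i-2$, answer an evaluation by the germ of $\psi_i\circ h_{j'}$, and a solver call by the first minimizer of $F$ over $\{y\in C:h_{j'}(y)\le\sigma\}$. Then replace $j$ by $j'$.
\item If $j'\ge R_i+5$, return failure and increase $i$ by one. Stop if this is failure number $m+1$.
\item Otherwise abort.
\end{enumerate}
We always have $j\le R_i-2$. Hence (b) applies only to solver calls with $\sigma<-R_i-4$, and its answer is correct by \eqref{deep}. We now exclude three events.

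\emph{The run aborts.} Fix a stage $i$, a call number $a$, the vectors, and all $J_l$ with $l\ne i$. Neither the run before stage $i$ nor the answers given by (a) in stage $i$ involve $J_i$. Thus the depth of call $a$ is the same for all values of $J_i$ for which that call is made in stage $i$. It causes an abort for at most six of these values. The probability of an abort is therefore at most $6(m+1)(N+1)/B=1/8$.

\emph{The output is too deep.} By this we mean that the output is treated by (a) at a depth $j'$ with $R_{m+1}-j'-2<B/8$. This is impossible in a stage $i\le m$, because $J_{m+1}>B$. In stage $m+1$, the argument just given shows that $j'$ is the same for all values of $J_{m+1}$ for which the output is reached. At most $B/8$ of them satisfy $0\le R_{m+1}-j'-2<B/8$. So this event has probability at most $1/8$.

\emph{Some point is not blind.} In (a) we want an evaluated point to be $j$-blind and a returned point to be $j'$-blind. Condition on $J_1,\dots,J_{m+1}$ and on the vectors used up to the moment when the point $x$ is produced. These are $u_1,\dots,u_j$ in the first case and $u_1,\dots,u_{j'}$ in the second. They determine $x\in C$, and each later $u_l$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. By Chebyshev's inequality, $T^{3/2}|\langle u_l,x\rangle|\ge1/4$ has probability at most $16T^3/(n-T)$. Summing over $l$ and over the calls gives at most $1/8$.

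With positive probability, the method succeeds and none of the three events occurs. In that case parts (ii) and (iii) of Lemma \ref{family} show, call by call, that the simulated run is the true run. Here we use that $\psi_i=\psi$ on $[-j'-1,\infty)$ whenever (a) applies. The run has at most $m$ failures, so its output $x$ is treated by (a) at some depth $j'$, and $h(x)>-j'-1$. By \eqref{gap},
\[
\varepsilon\ge g(x)-\alpha\ge(R_{m+1}-j'-2)B^{-m}\ge B^{1-m}/8 .
\]
With \eqref{scale} this gives $cQ\le(m+1)^{3q/2}B^{m+\kappa}$. Taking roots, we get $B\ge cQ^{1/(m+\kappa)}$, which is the required bound.
\end{proof}

This completes the proof of Theorem \ref{main}.

\begin{Remark}
The theorem counts calls and not arithmetic operations. As in \cite{DDPR}, a single subproblem may be expensive, and we make no claim about running times. The lower bounds concern dimensions that grow with $N$ and a solver that reports a failure without further information. For randomized methods the order in $Q$ is exact for each fixed $m$, but the bounds leave a gap of order $(m+1)^2$ when $m$ varies.
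\end{Remark}

\end{document}
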